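# Sharp Contraction Thresholds for Agreement of Asynchronous Stochastic Algorithms Without Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the additive asynchronous algorithm of Li and Başar when each processor transmits only its own decision. The processors have perfect memory and form a strongly connected directed network. Each adds its conditional mean of an unknown $x$ to one component of a max-norm contraction of modulus $\alpha$. If $x$ has finite variance and each component has at most $\Delta$ arguments, we show that agreement is guaranteed for $\alpha<1/(2+\sqrt\Delta)$. For every larger modulus we construct a network, and a finite probability space with binary $x$, on which the algorithm converges without agreement. For linear maps with scalar decisions the threshold is $1/3$, whatever the degree. If only $E|x|<\infty$ is assumed, agreement can fail for every $\alpha>0$, even for a linear map on a ring. The counterexamples hold for every deterministic schedule in which each processor waits for its arguments before its first computation.**

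## I. Introduction

Suppose that several processors, each holding private data on a random quantity $x$, solve the equations $u^i=T^i(u)+E[x\mid F^i]$ by asynchronous iteration. Each learns about $x$ from the decisions it receives. A decision, however, is the sum of the sender's estimate and its reaction to third parties. A receiver that does not hear those third parties may be unable to separate the two terms. We ask whether the processors must nevertheless come to agree.

Following Aumann [2], Borkar and Varaiya [3] proved agreement for $T=0$ among agents who pass their own estimates around a ring. Tsitsiklis and Athans [4] treated decisions that minimize a common cost. Li and Başar [1, Theorem 3] admitted any max-norm contraction $T$ and any $x$ with $E|x|<\infty$, which covers noncooperative problems. Their Assumption A3 ii) requires each message to *relay* the sender's latest information on the other processors' decisions. The receiver can then subtract the reaction term, and the problem reduces to that of [3]. Their general model permits messages without relaying, and [3] needs none. One might therefore expect the assumption to be removable, at least for weak coupling.

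Later work on agents who see only their neighbors' decisions relies on other structure. Parikh and Krasucki [5] studied a decision rule shared by all agents and found that it can produce lasting disagreement on a ring. Sugiura [6] recently characterized the networks on which every shared rule obeying the sure-thing principle yields consensus. Gale and Kariv [7] treated identical payoffs without coupling. With coupling, Eksin et al. [8] derived filters for Gaussian quadratic games on undirected graphs, and Molavi et al. [9] proved consensus for symmetric, strictly supermodular games. We know of no earlier result that determines how much arbitrary coupling agreement can withstand.

This paper finds the critical modulus in the three settings below. Agreement is guaranteed below the stated value, and some network and prior violate it at each larger value.

| Map $T$ | Unknown $x$ | Critical modulus |
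|---|---|---|
| At most $\Delta$ arguments per component | Finite variance, or binary | $1/(2+\sqrt\Delta)$ |
| Linear, scalar decisions | Finite variance | $1/3$ |
| Linear, one argument per component | Finite mean | $0$ |

With relaying, each entry would be $1$. The last line shows that, under the moment assumption of [1], no smallness condition on the coupling can replace relaying.

Section II describes the model and gives a first example. Section III proves the sufficient conditions. Section IV constructs the remaining counterexamples, including the main one. Section V lists open questions, and the Appendix proves a lemma on chains of estimators.

## II. A Model of Computation Without Relaying

Processors $P1,\dots,PK$ are the vertices of a strongly connected directed graph. Let $N_i$ be the set of processors that transmit to $Pi$. The unknown $x$ and all decisions lie in $\mathbb R^d$, with Euclidean norm $|\cdot|$, and $E|x|<\infty$. All $\sigma$-fields contain the null sets.

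The deterministic map $T^i$ depends only on the components indexed by a set $C_i\subset N_i$, where $|C_i|\le\Delta$ and $\Delta\ge1$. We say that $T$ has *modulus* $\alpha<1$ if
$$|T^i(u)-T^i(v)|\le\alpha\max_{j\in C_i}|u^j-v^j|\qquad\text{for all }i,u,v, \tag{2.1}$$
an empty maximum being zero. The $n$th computation of $Pi$ is
$$u^i_n=T^i\big((v^{ij}_n)_{j\in C_i}\big)+E[x\mid F^i_n], \tag{2.2}$$
where $v^{ij}_n$ is the value that $Pi$ then holds for $Pj$. This is algorithm (4.1) of [1] with a time-invariant map and with $Q^i$ the identity. The latter choice fixes the units in which the modulus is measured. We assume the following throughout.

*Assumption B1:* Almost surely, each processor computes infinitely often, and finitely often in bounded time. For $j\in N_i$, the value $v^{ij}_n$ is either a deterministic initial value (index $k=0$) or an earlier computation $u^j_k$, and $k\to\infty$ as $n\to\infty$.

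*Assumption B2:* The fields $F^i_n$ increase with $n$, and $v^{ij}_n$ is $F^i_n$-measurable for every $j\in N_i$.

Put $F^i=\bigvee_nF^i_n$ and $\xi^i=E[x\mid F^i]$. For $z\in\mathbb R^d$, let $\varphi(z)$ be the unique solution of
$$\varphi^i(z)=T^i(\varphi(z))+z,\qquad i=1,\dots,K. \tag{2.3}$$
This is the equilibrium when all processors hold the estimate $z$.

*Definition 2.1 ([1]):* The algorithm *converges to an agreement* if it converges a.s. and every limiting decision is measurable with respect to every $F^i$.

Convergence itself needs no relaying, as in [1, Theorem 2]. We include the short proof.

*Lemma 2.1:* The iterates converge a.s. to the solution $u$ of
$$u^i=T^i(u)+\xi^i,\qquad i=1,\dots,K, \tag{2.4}$$
and $u^j$ is $F^i$-measurable for $j\in N_i\cup\{i\}$. The limit is an agreement if and only if $\xi^1=\dots=\xi^K$ a.s. In that case $u=\varphi(E[x\mid\bigcap_iF^i])$.

*Proof:* By martingale convergence, $\delta^i_n=|E[x\mid F^i_n]-\xi^i|\to0$ a.s. On each sample path,
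$$|u^i_n-u^i|\le\alpha\max_{j\in C_i}|v^{ij}_n-u^j|+\delta^i_n .$$
By induction in time, these errors are bounded by the larger of the greatest initial error and $\sup_{i,n}\delta^i_n/(1-\alpha)$. By B1, their greatest upper limit $e$ satisfies $e\le\alpha e$, so $e=0$. The measurability claim follows from B1 and B2.

In an agreement, each $\xi^i=u^i-T^i(u)$ is measurable with respect to $\bigcap_jF^j$, and hence equals $E[x\mid\bigcap_jF^j]$. Conversely, if all $\xi^i$ equal $\xi$, then $u=\varphi(\xi)$ is measurable with respect to each $F^i$. □

Call a schedule *orderly* if it is deterministic, satisfies B1, and lets no $Pi$ compute before it has received a computed value from every $j\in C_i$. In all our examples the relation $j\in C_i$ is acyclic, so a suitable round-robin schedule is orderly.

*Lemma 2.2:* Let $Y^i$ and $u^i$ be random variables such that $u^i=T^i(u)+E[x\mid Y^i]$, and such that $u^j$ is a function of $Y^i$ whenever $j\in N_i$. Suppose that $Pi$ observes $Y^i$ at time zero and afterwards observes only messages. Then, under every orderly schedule, $u^i_n=u^i$ and $F^i_n=\sigma(Y^i)$ for all $i,n$.

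*Proof:* Use induction in time. If all earlier computations are as claimed, every message that $Pi$ has received is a function of $Y^i$. Its stored arguments are the $u^j$, $j\in C_i$, so it computes $u^i$. □

We call such a family a *stationary configuration*. A scalar random variable $w$ is *calibrated* if $E[x\mid w]=w$.

The following device will be used twice. Given $0<s<\alpha/(1-\alpha)$, choose $\ell\ge1$ and $\gamma\in(0,\alpha]$ with
$$\gamma+\gamma^2+\dots+\gamma^\ell=s. \tag{2.5}$$
An *amplifier* for a calibrated $w$ is a path of $\ell$ processors. The first has $T^i=0$ and estimate $w$. Each later one observes $w$, and its $T^i$ is $\gamma$ times its predecessor's decision. The last decision on the path is $(1+\dots+\gamma^{\ell-1})w=(s/\gamma)w$.

*A Motivating Example 2.1:* Let $\alpha>1/3$, and choose $s$ with $1/2<s<\min\{1,\alpha/(1-\alpha)\}$. Let $y_1,y_2$ be uniform signs with $E[y_1y_2]=1/s-1$, and let $x=y_1+y_2$. Then $E[x\mid y_k]=y_k/s$.

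Form a directed ring from an amplifier for $y_1/s$, a processor $R_1$, an amplifier for $y_2/s$, and a processor $R_2$, in this order. The processors of the $k$th amplifier observe $y_k$. Each $R_k$ observes both signs, and its map is $-\gamma$ times its predecessor's decision. Its decision is therefore
$$x-\gamma\cdot\frac s\gamma\cdot\frac{y_k}s=y_{3-k},$$
which its successor already knows. The configuration is stationary, and the two amplifiers hold different estimates forever. Thus a linear algorithm can fail to agree, on a four-point probability space, at every modulus above $1/3$. □

## III. Agreement Under Weak Coupling

*Theorem 1:* Algorithm (2.2) converges to an agreement in each of the following cases.

i) $E|x|^2<\infty$ and $\alpha<1/(2+\sqrt\Delta)$.

ii) $E|x|^2<\infty$, $\alpha<1/3$, and there are constants $a_{ij}\ge0$ with $\sum_ja_{ij}\le\alpha$ such that $|T^i(u)-T^i(v)|\le\sum_{j\in C_i}a_{ij}|u^j-v^j|$ for all $i,u,v$.

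iii) $x$ is bounded, $\alpha<1/3$, and every link is two-way.

Parts i) and ii) compare the mean square errors of neighbors, in the manner of the imitation argument of [7] (see also [4]). Since there is no common cost, we first convert each decision into the estimate that would explain it if everyone agreed.

*Proof:* In every case $\alpha<1/3$. Put
$$s=\frac{\alpha}{1-\alpha}<\frac12,\qquad\beta=\frac s{1-s}=\frac\alpha{1-2\alpha}<1 .$$
By (2.1) and (2.3), each $\varphi^j$ is Lipschitz with constant $1/(1-\alpha)$, and so $T^i\circ\varphi$ is Lipschitz with constant $s$. Hence $\varphi^i=\mathrm{id}+T^i\circ\varphi$ is a bijection of $\mathbb R^d$, and
$$|\varphi^i(z)-\varphi^i(z')|\ge(1-s)|z-z'|. \tag{3.1}$$
Define $w^i=(\varphi^i)^{-1}(u^i)$. This is a Lipschitz function of $(\xi^1,\dots,\xi^K)$. It is therefore square integrable, and in case iii) it is bounded.

Write $\|\cdot\|_2$ for the $L^2$ norm, and put $e_j=\|x-w^j\|_2^2$ and $d_{ij}=\|w^j-\xi^i\|_2$. For $j\in N_i\cup\{i\}$, the variable $w^j$ is $F^i$-measurable, so
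$$e_j=\|x-\xi^i\|_2^2+d_{ij}^2. \tag{3.2}$$
Subtracting (2.3) at $z=\xi^i$ from (2.4) gives
$$\varphi^i(w^i)-\varphi^i(\xi^i)=T^i(u)-T^i(\varphi(\xi^i)). \tag{3.3}$$
Also $|u^j-\varphi^j(\xi^i)|\le|w^j-\xi^i|/(1-\alpha)$. Together with (2.1) and (3.1), this yields
$$|w^i-\xi^i|\le\beta\max_{j\in C_i}|w^j-\xi^i|\qquad\text{a.s.}$$
Bounding the squared maximum by the sum of squares, we obtain
$$d_{ii}\le\eta\max_{j\in N_i}d_{ij} \tag{3.4}$$
with $\eta=\beta\sqrt\Delta$. In case i), $\eta<1$. In case ii), the same calculation with Minkowski's inequality gives (3.4) with $\eta=\beta<1$.

Choose $i$ maximizing $e_i$. By (3.2), $d_{ij}\le d_{ii}$ for all $j\in N_i$. Then (3.4) forces $d_{ii}=0$, and so $w^j=\xi^i=w^i$ for all $j\in N_i$. Every such $j$ is also a maximizer. By strong connectivity, all the $w^i$ and $\xi^i$ coincide, and Lemma 2.1 gives i) and ii).

For iii), let $D<\infty$ be the largest value of $\|w^i-w^j\|_\infty$ over the links. Since $\xi^i-w^i=T^i(\varphi(w^i))-T^i(u)$, we have $|\xi^i-w^i|\le sD$. On a two-way link both ends know $(w^i,w^j)$, so $E[\xi^i-\xi^j\mid w^i,w^j]=0$. Therefore
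$$w^i-w^j=E\big[(w^i-\xi^i)-(w^j-\xi^j)\mid w^i,w^j\big].$$
This gives $D\le2sD$. Hence $D=0$, and all the $\xi^i$ coincide. □

Part ii) and Example 2.1 give the following result for quadratic games of the kind considered in [1, Example 2.1].

*Corollary 1:* Let $d=1$ and $Ex^2<\infty$. Let player $i$ have cost $E(u^i-(Au)^i-x)^2$, where $A_{ij}=0$ for $j\notin N_i$. The iteration (2.2) with $T(u)=Au$ converges to an agreement if $\max_i\sum_j|A_{ij}|<1/3$. The constant $1/3$ cannot be increased. □

## IV. Disagreement Above the Threshold

The factor $\sqrt\Delta$ in (3.4) came from replacing a maximum by a sum. Our main result shows that the resulting threshold is exact, even when the processors estimate the probability of a single event.

*Theorem 2:* Let $\Delta\ge1$ and $1/(2+\sqrt\Delta)<\alpha<1$. There exist a strongly connected network with all $|N_i|\le\Delta$, a map $T$ of modulus $\alpha$ with $d=1$, and a finite probability space carrying $x\in\{0,1\}$ and private observations, such that under every orderly schedule the algorithm converges to a limit that is not an agreement.

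*Remark 4.1:* All but one of the processors in the construction have a single incoming link and a linear map. Letting $\Delta\to\infty$ shows that no positive modulus guarantees agreement on all networks, even for binary $x$. By Theorem 1 iii), this effect requires one-way links. □

The proof uses two lemmas. For finitely valued $m$ and $w$, with $a=\min w$ and $b=\max w$, write $m\prec w$ if $a<m<b$ everywhere and
$$\Gamma(c):=E(w-c)^+-E(m-c)^+>0\qquad\text{for all }c\in(a,b). \tag{4.1}$$
For calibrated estimates, this is a strict form of the statement that $w$ is more informative than $m$. The first lemma produces a decision that is less informative than each of its $\Delta$ inputs.

*Lemma 4.1:* Let $1/(1+\sqrt\Delta)<s<1$. There is a finite probability space with a partition $\mathcal G$ and variables $y,w_1,\dots,w_\Delta$ taking values in $[1/3,2/3]$ such that

a) $E[y\mid w_j]=w_j$ for each $j$;

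b) $y-s\max_jw_j$ is $\mathcal G$-measurable;

c) $E[y\mid\mathcal G]\prec w_j$ for each $j$.

*Proof:* These properties survive a common increasing affine transformation of the variables, so we may ignore the restriction on the range. We assign positive weights to states and normalize at the end. Put $\beta=s/(1-s)$, so that $\Delta\beta^2>1$. Fix $M\ge1$ with $\Delta\beta^2>(1+1/M)^2$.

*Step 1: Building blocks.* Let $r\in\mathbb R$, $t\ne0$ and $p>0$. Let $J\subset\{1,\dots,\Delta\}$ be nonempty, and equal to the whole set if $t<0$. The block $(r,t,J,p)$ consists of three new states.

| State | Weight | $y$ | $w_j$ for $j\in J$ | $w_j$ for $j\notin J$ |
|---|---|---|---|---|
| main | $p$ | $r$ | $r+t$ | $y$ |
| balancing | $Mp$ | $r+t+t/M$ | $r+t$ | $y$ |
| masking | $Mp$ | $r-\beta t$ | $y$ | $y$ |

Our space will be a disjoint union of blocks. Let the partition $\mathcal P_j$ pair the main and balancing states of each block with $j\in J$, leaving all other states as singletons. Then $w_j=E[y\mid\mathcal P_j]$, which gives a).

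Let $\mathcal G$ pair the main and masking states of every block, leaving the balancing states as singletons. At both states of such a pair, $y-s\max_jw_j=(1-s)(r-\beta t)$. This gives b). Put $m=E[y\mid\mathcal G]$.

Consider a cell with values $y'<y''$ and weights $p',p''$. Replacing $y$ by its mean on the cell lowers the weighted sum of $(y-c)^+$ by $\min\{p'(c-y'),\,p''(y''-c)\}^+$. Define
$$f(v)=\min\{v,\,M+1-Mv\}^+,\qquad g(v)=\min\{v,\,M(\beta-v)\}^+ .$$
Up to normalization, a block thus contributes
$$p|t|\left[g\Big(\frac{r-c}t\Big)-\mathbf 1_{\{j\in J\}}\,f\Big(\frac{c-r}t\Big)\right] \tag{4.2}$$
to $\Gamma_j(c)=E(w_j-c)^+-E(m-c)^+$. Here $0\le f\le1$, $f$ vanishes outside $[0,2]$, and $g$ is positive exactly on $(0,\beta)$. Moreover,
$$\int f=\frac{M+1}{2M}<\frac{\Delta\beta^2M}{2(M+1)}=\Delta\int g .$$

*Step 2: Blocks in which one input errs.* Put $\psi(v)=\Delta g(v)-f(-v)$. Since $\int\psi>0$, there is $\lambda>0$ with $2\kappa:=\int\psi(v)e^{-\lambda v}dv>0$. The integrand is continuous with compact support, so for some $h\in(0,1]$,
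$$\sum_{r\in h\mathbb Z}he^{-\lambda r}\psi(r-c)\ge\kappa e^{-\lambda c}\qquad\text{for all }c\in\mathbb R. \tag{4.3}$$
Let $R=(2+\beta/2)L$, with $L$ to be chosen below. Include the blocks $(r,1,\{k\},he^{-\lambda r})$ for all $r\in h\mathbb Z\cap[0,R]$ and $k=1,\dots,\Delta$.

By (4.2), their total contribution $S(c)$ to any $\Gamma_j(c)$ is the sum in (4.3) restricted to $0\le r\le R$. With $C=3e^{\lambda(\beta+2)}$, we have
$$\begin{aligned}
S(c)&>0&&\text{on }(-\beta,0),\\
S(c)&\ge\kappa e^{-\lambda c}&&\text{on }[0,R-\beta],\\
S(c)&\ge-Ce^{-\lambda R}&&\text{on }[R-\beta,R+2],\\
S(c)&=0&&\text{on }(R+2,\infty).
\end{aligned} \tag{4.4}$$
In the first range all terms are nonnegative, and the term $r=0$ is positive. In the second, the omitted terms are nonpositive. In the third, the negative terms have $r\in[c-2,c]$, and there are at most $3/h$ of them.

*Step 3: Repairing the upper end.* Add the single block $(2L,-L,\{1,\dots,\Delta\},p_*)$, where $p_*=2Ce^{-\lambda R}$. The negative part of its contribution is at most $p_*L$ and vanishes outside $[0,2L]$. The positive part is
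$$p_*\min\{c-2L,\;M((2+\beta)L-c)\}^+. \tag{4.5}$$
Take $L$ so large that
$$2L+1\le R-\beta,\qquad R+3\le(2+\beta)L,\qquad 2CLe^{-\lambda\beta L/2}<\kappa .$$
The last inequality says that $p_*L<\kappa e^{-2\lambda L}$, so the total contribution is positive on $[0,2L]$. By the first two inequalities, (4.5) is at least $p_*$ on $[R-\beta,R+2]$. It is also positive on all of $(2L,(2+\beta)L)$. In view of (4.4), every $\Gamma_j$ is positive on $I=(-\beta,(2+\beta)L)$.

All values of $y$ and $w_j$ lie in the closure of $I$, and $w_j$ attains both endpoints at masking states. Each cell of $\mathcal G$ contains a main or balancing state, at which $y\in[0,R+2]\subset I$. Hence $m$ takes its values in $I$, and c) follows. □

To close the network into a loop, we must lead from $m$ back to each $w_j$ through processors that simply report their estimates. If the joint law of $m$ and $w_j$ were free, one processor would suffice, by Blackwell's theorem [10]. Here Lemma 4.1 has already fixed that law. The second lemma, proved in the Appendix, shows that a long enough path accommodates any joint law.

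*Lemma 4.2:* On a finite probability space, let $x\in\{0,1\}$, and let $m$ and $w$ be calibrated, with $0<w<1$ and $m\prec w$. Then a finite extension of the space carries variables $m=m_0,m_1,\dots,m_L=w$ such that
$$E[x\mid m_{k-1},m_k]=m_k,\qquad k=1,\dots,L. \tag{4.6}$$

*Proof of Theorem 2:* The hypothesis allows us to choose $s$ with $1/(1+\sqrt\Delta)<s<\min\{1,\alpha/(1-\alpha)\}$. Take $\gamma$ and $\ell$ as in (2.5).

Let $\omega_0$ denote the state in Lemma 4.1, and adjoin $x\in\{0,1\}$ with $E[x\mid\omega_0]=y$. Then $m=E[x\mid\mathcal G]$ and all the $w_j$ are calibrated. Apply Lemma 4.2 to each pair $(m,w_j)$, generating the $\Delta$ sequences $(m^j_k)_k$ independently given $(\omega_0,x)$. The network has three parts.

1. A processor $H$ observes the cell of $\mathcal G$ and has zero map. Its decision is $m$.
2. For each $j$, a directed path leaves $H$. Its $k$th processor observes $(m^j_{k-1},m^j_k)$ and has zero map, so its decision is $m^j_k$. The last of these decides $w_j$ and serves as the first processor of an amplifier for $w_j$.
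3. A processor $Z$ observes $\omega_0$, hears the ends of the $\Delta$ amplifiers, and transmits to $H$. Its map is $-\gamma$ times the maximum of its inputs, so its decision is $y-s\max_jw_j$.

The network is strongly connected, and (2.1) holds because $\gamma\le\alpha$. Every incoming decision is a function of the receiver's observation. For $H$, this is property b) of Lemma 4.1. The configuration is therefore stationary. Its estimates include $m$ and $w_1$, which have different laws by (4.1). Lemmas 2.1 and 2.2 complete the proof. □

Theorem 1 assumes a second moment, whereas [1] assumes only a first. The next result shows that this difference cannot be removed.

*Theorem 3:* For every $\alpha\in(0,1)$ there exist a directed ring of $2\lceil2/\alpha\rceil+2$ processors, a linear map of modulus $\alpha$ with $d=1$, an unknown $x$ with $E|x|^p<\infty$ for some $p=p(\alpha)>1$, and private observations, such that under every orderly schedule the algorithm converges to a limit that is not an agreement.

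*Proof:* Let $n=\lceil2/\alpha\rceil$. Choose $\lambda\in(1,2)$ with
$$\alpha\sum_{b=0}^{n-1}(\lambda/2)^b=\sum_{b=0}^{n-1}2^{-b}. \tag{4.7}$$
This is possible because the left side is the smaller at $\lambda=1$ and the larger at $\lambda=2$. By (4.7), a weighted mean of the numbers $\alpha\lambda^b$, $b<n$, equals $1$. Hence $\alpha\lambda^n>1$, so $A=2^{-n}(\alpha\lambda^n-1)/(1-\alpha)$ is positive. It satisfies
$$\alpha\big(A+(\lambda/2)^n\big)=A+2^{-n}. \tag{4.8}$$

Take three independent variables:

- a uniform sign $\sigma$;
- an integer $\nu\ge0$ with $P(\nu=k)=2^{-k-1}$;
- a phase $\theta\in\mathbb Z_{n+1}\cup\{*\}$, with relative weight $1$ for each residue and $A$ for $*$.

Let $x=\alpha\sigma\lambda^\nu$. Then $E|x|^p<\infty$ whenever $\lambda^p<2$. For $t\in\mathbb Z_{n+1}$, let $b_t\in\{0,\dots,n\}$ be the residue of $\theta-t$, with $b_t=0$ if $\theta=*$. Put
$$w_t=\sigma\lambda^{\nu-b_t}\mathbf 1_{\{\nu\ge b_t\}},\qquad I_t=\mathbf 1_{\{b_t=0\}} .$$

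Condition on a nonzero value of $w_t$. Then $x=\alpha\lambda^{b_t}w_t$. The event $\{\theta=*\}$ has relative weight $A$, and $\{\theta\ne*,\,b_t=b\}$ has relative weight $2^{-b}$. Also, $I_{t-1}=1$ exactly when $\theta=*$ or $b_t=n$. Hence (4.7) and (4.8) give
$$E[x\mid w_t,I_{t-1}]=w_t,\qquad E[x\mid w_t,I_t]=\big(\alpha I_t+\lambda(1-I_t)\big)w_t. \tag{4.9}$$
Both identities also hold on $\{w_t=0\}$, by the symmetry of $\sigma$.

Form the ring $B_t\to R_t\to B_{t+1}$, $t\in\mathbb Z_{n+1}$. Processor $B_t$ observes $(w_t,I_{t-1})$, has zero map, and decides $w_t$. Processor $R_t$ observes $(w_t,I_t)$, and its map is $-\alpha$ times its predecessor's decision. By (4.9), it decides
$$(\lambda-\alpha)(1-I_t)\,w_t=(1-\alpha/\lambda)(1-I_t)\,w_{t+1}\mathbf 1_{\{|w_{t+1}|>1\}},$$
where we used $b_{t+1}=b_t-1$ on $\{I_t=0\}$. This is a function of the observation of $B_{t+1}$, so the configuration is stationary. By (4.9), the estimates of $B_t$ and $R_t$ differ whenever $w_t\ne0$, which has positive probability. Lemmas 2.1 and 2.2 complete the proof. □

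## V. Concluding Remarks

We have determined how far the agreement theorem of [1] extends to messages that carry only the sender's decision. With finite variance it survives below modulus $1/(2+\sqrt\Delta)$, or below $1/3$ for scalar linear maps, and it fails above these values. With only a finite mean it survives at no positive modulus.

Several questions remain open. We have not decided the case in which $\alpha$ equals a positive threshold, nor whether $1/3$ is optimal for two-way links. It would also be useful to find the threshold under a fixed moment of order $p\in(1,2)$. Finally, our counterexamples depend on exact coincidences between decisions, so they limit guarantees over all priors and say nothing about typical ones.

## Appendix

The idea that many small steps can move a vector far at little total cost is familiar from work on products of projections [11] and of conditional expectations [12]. Here every step must remain calibrated for one fixed $x$, and the endpoint must be reached exactly.

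*Proof of Lemma 4.2:* Assume that every point $\omega$ has positive probability. Let $a=\min w$ and $b=\max w$. Say that a measure $\mu$ on the space is *centered at* $c$ if $\sum_\omega\mu(\omega)(x(\omega)-c)=0$, and write $|\mu|$ for its mass.

Choose $a<a'<b'<b$ so that $(a',b')$ contains all values of $m$ and all values of $w$ other than $a$ and $b$. Let $\Gamma_0>0$ be the minimum of $\Gamma$ on $[a',b']$. Take a grid $a'=c_1<\dots<c_N=b'$ containing those values, with mesh $h$ so small that
$$\frac{\Gamma_0}{2h}-1\ge\frac1{\min\{a,1-b\}}. \tag{A.1}$$
Put $c_0=a$ and $c_{N+1}=b$.

*Step 1: The first and last links.* Let $\varepsilon>0$ be small. For each value $v$ of $m$, choose a strictly positive probability vector $\pi_v$ on $\{c_1,\dots,c_N\}$ with mean $v$. Generate $p$ by
$$P(p=c\mid\omega)=(1-\varepsilon)\mathbf 1_{\{c=m\}}+\varepsilon\pi_m(c)\Big(x\,\frac cm+(1-x)\frac{1-c}{1-m}\Big).$$
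These probabilities sum to one. Since $m$ is calibrated, Bayes' rule gives $E[x\mid m,p]=p$.

For $1\le k\le N$, choose a strictly positive probability vector $\sigma_k$ on the range of $w$ with mean $c_k$. Given $\omega$ with $w(\omega)=v$, select option $k$ with probability $\varepsilon\sigma_k(v)/P(w=v)$, and in that case set $q=c_k$. If no option is selected, set $q=w$. Then $E[w\mid q]=q$. Since $q$ is generated from $w$ alone, $E[x\mid q,w]=w$. In particular, $q$ is calibrated.

As $\varepsilon\to0$, the laws of $p$ and $q$ tend to those of $m$ and $w$. Fix $\varepsilon$ so that the above probabilities are admissible and
$$\tilde\Gamma(c_k):=E(q-c_k)^+-E(p-c_k)^+\ge\Gamma_0/2,\qquad1\le k\le N .$$
For $0\le k\le N+1$, define
$$\rho_0(\omega,k)=P(\omega,\,p=c_k),\qquad\rho_1(\omega,k)=P(\omega,\,q=c_k).$$
Both $\rho_0(\cdot,k)$ and $\rho_1(\cdot,k)$ are centered at $c_k$. Both are strictly positive for $1\le k\le N$, and $\rho_0$ vanishes for $k=0$ and $k=N+1$.

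*Step 2: Flows between adjacent grid points.* For $0\le k\le N$, put
$$J_k(\omega)=\sum_{l>k}\big(\rho_1(\omega,l)-\rho_0(\omega,l)\big).$$
We construct nonnegative measures $U_k$, centered at $c_{k+1}$, and $D_k$, centered at $c_k$, such that
$$U_k-D_k=J_k. \tag{A.2}$$
At the two ends take $U_0=0$, $D_0=\rho_1(\cdot,0)$, $U_N=\rho_1(\cdot,N+1)$ and $D_N=0$.

For $1\le k<N$, let $\delta=c_{k+1}-c_k$, and let $J_k^\pm$ be the positive and negative parts of $J_k$. Each has mass at most one, since $|J_k(\omega)|\le P(\omega)$. Centering of $\rho_0$ and $\rho_1$ gives
$$\sum_\omega J_k(\omega)(x(\omega)-c_k)=\tilde\Gamma(c_k). \tag{A.3}$$
Set
$$\mu=\frac{\tilde\Gamma(c_k)}\delta-|J_k^+|,\qquad\vartheta=c_k-\frac1\mu\sum_\omega J_k^-(\omega)(x(\omega)-c_k).$$
By (A.1), $\mu\ge1/\min\{a,1-b\}$. Hence $|\vartheta-c_k|\le\min\{a,1-b\}$, and so $\vartheta\in[0,1]$. Both values of $x$ occur, so there is a nonnegative measure $H_k$ of mass $\mu$ centered at $\vartheta$.

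Put $U_k=J_k^++H_k$ and $D_k=J_k^-+H_k$. Then (A.2) holds, and $D_k$ is centered at $c_k$ by the choice of $\vartheta$. By (A.2) and (A.3),
$$\sum_\omega U_k(\omega)(x(\omega)-c_{k+1})=\tilde\Gamma(c_k)-\delta\big(|J_k^+|+\mu\big)=0,$$
so $U_k$ is centered at $c_{k+1}$.

*Step 3: Executing the flows in small portions.* Let $\rho_\tau=(1-\tau)\rho_0+\tau\rho_1$. Choose $n$ so large that
$$\frac{U_k(\omega)+D_{k-1}(\omega)}n\le\min\{\rho_0(\omega,k),\rho_1(\omega,k)\}$$
for all $\omega$ and $1\le k\le N$. Given $\omega$, define a Markov chain $p_0=p,p_1,\dots,p_n$ as follows. If $p_r=c_k$ with $1\le k\le N$, the chain moves to $c_{k+1}$ or to $c_{k-1}$ with respective probabilities
$$\frac{U_k(\omega)}{n\,\rho_{r/n}(\omega,k)},\qquad\frac{D_{k-1}(\omega)}{n\,\rho_{r/n}(\omega,k)},$$
and otherwise stays at $c_k$. The points $c_0$ and $c_{N+1}$ are absorbing.

Suppose that $(\omega,p_r)$ has law $\rho_{r/n}$, and put $J_{-1}=J_{N+1}=0$. By (A.2), the next step changes the mass at $(\omega,c_k)$ by
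$$\frac{J_{k-1}(\omega)-J_k(\omega)}n=\frac{\rho_1(\omega,k)-\rho_0(\omega,k)}n .$$
By induction, $(\omega,p_r)$ has law $\rho_{r/n}$ for every $r$.

The measure $\rho_{(r+1)/n}(\cdot,k)$ is centered at $c_k$. So are the parts of it that arrived from below and from above, namely $U_{k-1}/n$ and $D_k/n$, where these exist. By subtraction, the part that stayed at $c_k$ is centered there too. Hence $E[x\mid p_r,p_{r+1}]=p_{r+1}$.

Finally, $(\omega,p_n)$ has the same law as $(\omega,q)$, so $E[x\mid p_n,w]=w$. The sequence $m,p_0,\dots,p_n,w$ satisfies (4.6). □
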